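# A hybrid method for a countable family of continuous mappings and a nonmonotone equilibrium problem with an unknown compact reference set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of countably many fixed point problems and a generalized equilibrium problem in a real Hilbert space. Hybrid methods for generalized asymptotically quasi-nonexpansive mappings compare all points with one solution. We let the comparison point vary over an unknown bounded set whose Kolmogorov widths are $O(w_n)$, where $\{w_n\}$ is any positive null sequence fixed in advance. The asymptotic constants are given, and the mappings and the nonmonotone term are merely continuous. We prove that a common solution exists and construct a sequence, with finitely many evaluations per step, that approaches a compact connected set of solutions in norm. It converges strongly if the solution set is totally disconnected. In the classical case it converges strongly to the nearest solution. We also show that no deterministic method using point evaluations approaches the solution set for all compact sets of comparison points.

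*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Generalized asymptotically quasi-nonexpansive mapping, hybrid method, equilibrium problem, strong convergence, Kolmogorov width.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. For $T:C\to C$ we write $\operatorname{Fix}(T)$ for the fixed point set. The mapping $T$ is called

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;

(ii) *uniformly Lipschitzian* if its powers have a common Lipschitz constant;

(iii) *generalized asymptotically quasi-nonexpansive* [23] if there are $k_m\ge1$ and $c_m\ge0$ with $k_m\to1$, $c_m\to0$ and
$$\|T^mx-p\|\le k_m\|x-p\|+c_m\qquad(x\in C,\ p\in\operatorname{Fix}(T),\ m\in\mathbb N).\tag{1.1}$$

Mann's iteration [20] may fail to converge in norm even for nonexpansive mappings [14]. Nakajo and Takahashi [21] obtained norm convergence by adding a projection step, and Kim and Xu [18] adapted their method to asymptotically nonexpansive mappings. Takahashi, Takeuchi and Kubota then introduced the shrinking projection method.

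**Theorem 1.1** ([25]). *Let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\neq\emptyset$, let $x_0\in H$, and let $0\le\alpha_n\le a<1$. Put $C_1=C$ and*
$$\begin{cases}x_n=P_{C_n}x_0,\\ y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\}.\end{cases}$$
*Then $x_n\to P_{\operatorname{Fix}(T)}x_0$.*

For $F:C\times C\to\mathbb R$ and $B:C\to H$, let
$$GEP(F,B)=\{x\in C:F(x,y)+\langle Bx,y-x\rangle\ge0\ \text{ for all }y\in C\},$$
and let $EP(F)=GEP(F,0)$. Tada and Takahashi [24] combined a monotone equilibrium problem with one nonexpansive mapping. Cholamjiak, Cholamjiak and Suantai [5, Theorem 4.1] considered a countable family $\{T_i\}$ of uniformly Lipschitzian generalized asymptotically quasi-nonexpansive mappings. Their theorem gives strong convergence of a shrinking projection scheme to the point of $\bigcap_i\operatorname{Fix}(T_i)\cap EP(F)$ nearest to $x_0$. It requires this set to be nonempty and bounded, and it imposes two limit conditions on the constants of the associated $W$-mappings.

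Several of these restrictions have been relaxed. Banach space versions appear in [7, 15, 22], and Uba [27] treats countably many constraints of several kinds. Boundedness assumptions are removed for a related class in [13]. Bauschke, Chen and Wang [2] replace demiclosedness by a weaker closedness condition. For nonmonotone problems, the methods of [8, 28] assume a Minty solution, that is, a solution of the dual problem; see [9] for recent variants.

The results above rest on one mechanism. Some solution $p$ satisfies an inequality such as (1.1), or the Minty inequality, *for every $x$*. Hence it belongs to all the sets $C_n$.

**Question.** Can a hybrid method converge in norm when no single point satisfies these inequalities for every $x$?

Let $T_i:C\to C$ be mappings, and let $k_{i,m}\ge1$ and $c_{i,m}\ge0$ be given numbers. Assume $k_{i,m}\to1$ and $c_{i,m}\to0$ as $m\to\infty$, for each fixed $i$. Put
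$$\Omega=\bigcap_{i=1}^\infty\operatorname{Fix}(T_i)\cap GEP(F,B).$$

**Definition 1.2.** A set $K\subset C$ is a *reference set* if for every $x\in C$ there is $p\in K$ such that
$$\|T_i^mx-p\|\le k_{i,m}\|x-p\|+c_{i,m}\qquad(i,m\in\mathbb N),\tag{1.2}$$
$$F(x,p)+\langle Bx,p-x\rangle\le0.\tag{1.3}$$

The points of $K$ need not be solutions. In the setting of [5], each solution forms a one-point reference set. Conditions of type (1.3) with compact $K$ go back to the existence theory of Karamardian [17]. Our difficulty is that $K$ is unknown and may span an infinite-dimensional space. We only prescribe a rate for its Kolmogorov widths
$$d_n(K)=\inf_{\dim V\le n}\ \sup_{p\in K}\operatorname{dist}(p,V),$$
where $V$ runs over linear subspaces of $H$.

Fix a positive sequence $w_n\to0$. Suppose that $F$ satisfies (A1)–(A4) below, that $B$ and all $T_i$ are continuous, and that some bounded reference set has $d_n(K)=O(w_n)$. We prove the following.

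1. The set $\Omega$ is nonempty. A scheme that adds one half-space per step produces a relatively compact sequence whose cluster points all lie in $\Omega$ (Theorem 4.1).
2. A second scheme approaches one compact connected subset of $\Omega$. It therefore converges strongly when $\Omega$ is totally disconnected (Theorem 4.2).
3. In the setting of [5], both schemes converge strongly to $P_\Omega x_0$. The uniform Lipschitz condition, the boundedness of $\Omega$ and the conditions on $W$-mappings are not needed (Corollaries 4.3 and 4.4).

Every compact set satisfies the width condition for some $\{w_n\}$. The single choice $w_n=1/\log(n+1)$ covers all bounded finite-dimensional sets and all bounded sets whose widths decay like a power, such as Sobolev balls in $L^2(0,1)$. By Theorem 5.1, no single deterministic method covers all compact reference sets.

The main idea is to replace the nearest point of an intersection of half-spaces by a smallest ellipsoid that *meets* each half-space. These ellipsoids turn out to be collectively compact. This step is a form of the Kadec–Klee property of unitary ideals; compare [1]. We also borrow Tseng's forward-backward-forward direction [26], the use of variational inequalities on auxiliary polytopes [19], and Eaves' homotopy between successive approximations [10].

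Outside the classical case our subproblems are harder than a projection, and we make no claim of efficiency. We work only in Hilbert spaces, so our results do not contain the Banach space theorems cited above.

## 2. Preliminaries

From now on $x_0\in H$ is fixed, the mappings $B$ and $T_i$ are norm-continuous, and $F$ satisfies the following conditions:

(A1) $F(x,x)=0$ for $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

Cluster points always refer to the norm topology.

**Lemma 2.1** ([3, 6]). *For $r>0$ and $w\in H$, exactly one point $J_rw\in C$ satisfies*
$$F(J_rw,y)+\tfrac1r\langle y-J_rw,J_rw-w\rangle\ge0\qquad(y\in C).$$
*The mapping $J_r$ is nonexpansive, and $EP(F)$ is closed and convex.*

For $x\in C$ put
$$u(x,r)=J_r(x-rBx)\quad(0<r\le1),\qquad u(x,0)=x,\qquad\rho(x)=\|x-u(x,1)\|.$$
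For every $r\in[0,1]$, the point $u=u(x,r)$ satisfies
$$rF(u,y)+\langle u-x+rBx,y-u\rangle\ge0\qquad(y\in C).\tag{2.1}$$
By uniqueness, $\rho(x)=0$ if and only if $x\in GEP(F,B)$. The inequality in the next lemma is known for projections [12].

**Lemma 2.2.** *The mapping $u$ is continuous on $C\times[0,1]$, and $\|x-u(x,r)\|\ge r\rho(x)$.*

*Proof.* Let $r,t\in(0,1]$, $a=u(x,r)-x$ and $b=u(x,t)-x$. Two applications of (2.1), together with (A2), give
$$\langle a/r-b/t,\,b-a\rangle\ge0.$$
It follows that $\|b-a\|\le|t/r-1|\,\|a\|$, so $u(x,\cdot)$ is continuous on $(0,1]$. For $t=1$ the same inequality gives $(\|a\|-r\|b\|)(\|a\|-\|b\|)\le0$. Hence $\|a\|\ge r\|b\|=r\rho(x)$.

By (A4), $F(x,\cdot)$ has a continuous affine minorant. Thus (2.1) with $y=x$ and (A2) yield $\|a\|^2\le rM(1+\|a\|)$, with $M$ independent of $r$. This gives continuity at $r=0$. Joint continuity follows from
$$\|u(x,r)-u(x',r)\|\le\|x-x'\|+\|Bx-Bx'\|.\qquad\square$$

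**Lemma 2.3** (Browder [4]). *Let $Y$ be a nonempty finite-dimensional compact convex set and let $f:Y\times[a,b]\to Y$ be continuous. Then $\{(y,t):f(y,t)=y\}$ contains a connected set that meets both $Y\times\{a\}$ and $Y\times\{b\}$.*

For a bounded positive self-adjoint operator $A$, let
$$\lambda_l(A)=\sup_{\dim V=l}\ \min_{h\in V,\ \|h\|=1}\langle Ah,h\rangle,$$
with $\lambda_l(A)=0$ if $l>\dim H$. We use the min-max principle and Fan's inequality [11] in the following form.

**Lemma 2.4.** *The operator $A$ is compact if and only if $\lambda_l(A)\to0$. In that case the nonzero $\lambda_l(A)$ are its nonzero eigenvalues, listed with multiplicity, and*
$$\sum_{l\le m}\langle Ah_l,h_l\rangle\le\sum_{l\le m}\lambda_l(A)$$
*for all orthonormal $h_1,\dots,h_m$.*

## 3. Results for families of mappings

We first associate half-spaces with the family $\{T_i\}$. Put
$$\mu_{i,m}=(k_{i,m}+c_{i,m})^2-1,\qquad\alpha_{i,m}=\frac{2^{-i-m-1}}{1+\mu_{i,m}}.$$
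Then $\sum_{i,m}\alpha_{i,m}(1+\mu_{i,m})=1/2$, and $\mu_{i,m}\to0$ as $m\to\infty$. Moreover, (1.2) implies
$$\|T_i^mx-p\|^2\le\|x-p\|^2+\mu_{i,m}(1+\|x-p\|^2).\tag{3.1}$$

Let $\xi=(x,r)\in C\times[0,1]$, $s\ge0$ and $u=u(x,r)$. Define
$$\theta=1+2\|u-x_0\|^2+2s,\qquad a_{i,m}=u-T_i^mu,\qquad\beta_{i,m}=\frac12\Big(1-\frac{\mu_{i,m}\theta}{\|a_{i,m}\|^2}\Big)^+,$$
where $\beta_{i,m}=0$ if $a_{i,m}=0$. For $n\in\mathbb N$ set
$$\begin{cases}
g_n(\xi,s)=x-u-r(Bx-Bu)+\sum_{i,m\le n}\alpha_{i,m}\beta_{i,m}a_{i,m},\\[2pt]
e_n(\xi,s)=\sum_{i,m\le n}\alpha_{i,m}\beta_{i,m}^2\|a_{i,m}\|^2,\\[2pt]
\eta_n(\xi,s)=\sum_{i,m\le n}\alpha_{i,m}\beta_{i,m}\mu_{i,m}\in[0,1/4],\\[2pt]
\varphi(\xi)=\|Bx-Bu\|-\rho(x)/2.
\end{cases}$$
Write $G_n=(g_n,\varphi)$, a mapping into the Hilbert space $H\times\mathbb R$. Finally, define the closed convex set
$$D_n(\xi,s)=\{(z,s')\in H\times\mathbb R:\langle g_n,z-u\rangle+e_n\le\eta_n(s'-s)\}.$$
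For a bounded set $K$, put $R_K=\sup_{p\in K}\|p-x_0\|^2$.

**Lemma 3.1.** *Let $K$ be a bounded reference set.*

(i) *The set $K\times\{R_K\}$ meets every $D_n(\xi,s)$.*

(ii) *The mappings $g_n$ and $e_n$ are continuous. They converge uniformly on compact sets to continuous mappings $g$ and $e$.*

(iii) *Let $\xi=(x,r)$, $s\ge0$ and $u=u(x,r)$, and evaluate $g,e$ at $(\xi,s)$. Suppose that some $z\in H$ satisfies*
$$\langle g,z-u\rangle+e\le0,\qquad\langle g,z-x\rangle\ge0,\tag{3.2}$$
*and that $\varphi(\xi)(t-r)\ge0$ for all $t\in[0,1]$. Then $x\in\Omega$.*

*Proof.* (i) Choose $p\in K$ satisfying (1.2) and (1.3) at the point $u$. From (2.1) and (1.3),
$$\langle x-u-r(Bx-Bu),\,p-u\rangle\le0.\tag{3.3}$$
Omit the indices $i,m$. Since $1+\|u-p\|^2\le\theta+2(R_K-s)$, inequality (3.1) gives
$$\langle a,p-u\rangle+\tfrac12(\|a\|^2-\mu\theta)\le\mu(R_K-s).$$
The definition of $\beta$ gives $\beta(\|a\|^2-\mu\theta)/2=\beta^2\|a\|^2$. Multiply the last display by $\alpha\beta$, sum over $i,m\le n$, and add (3.3). We obtain $(p,R_K)\in D_n(\xi,s)$.

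(ii) The vector $\beta a$ depends continuously on $(\xi,s)$ where $a\ne0$. It is also continuous where $a=0$, because $\|\beta a\|\le\|a\|/2$. Together with Lemma 2.2, this shows that $g_n$ and $e_n$ are continuous.

On a compact set of arguments there is $M$ with $\|u-p\|\le M$ for all $p\in K$. By (1.2),
$$\|a_{i,m}\|^2\le(2M+1)^2(1+\mu_{i,m}).$$
So the terms of both series are bounded by a constant multiple of $2^{-i-m}$.

(iii) If $\varphi(\xi)>0$, then $r=0$. But then $u=x$ and $\varphi(\xi)\le0$, a contradiction. Thus $\varphi(\xi)\le0$, and either $r=1$ or $\varphi(\xi)=0$. Lemma 2.2 now gives
$$r\|Bx-Bu\|\le r\rho(x)/2\le\|x-u\|/2.$$
Put $v=\sum_{i,m}\alpha_{i,m}\beta_{i,m}a_{i,m}$. By the Cauchy–Schwarz inequality, $\|v\|^2\le e/2$. Subtracting the two inequalities in (3.2), we get
$$\begin{aligned}0\ge\langle g,x-u\rangle+e&\ge\tfrac12\|x-u\|^2-\|v\|^2-\tfrac14\|x-u\|^2+e\\&\ge\tfrac14\|x-u\|^2+\tfrac12e.\end{aligned}$$
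Hence $u=x$ and $e=0$.

If $r=1$, then $\rho(x)=0$. If $\varphi(\xi)=0$, then $\rho(x)=2\|Bx-Bu\|=0$. In both cases $x\in GEP(F,B)$.

Since $e=0$, we have $\|x-T_i^mx\|^2\le\mu_{i,m}\theta$ for all $i,m$. Therefore $T_i^mx\to x$ as $m\to\infty$. Continuity gives $T_ix=\lim_mT_i^{m+1}x=x$. $\square$

We next measure the size of a set by ellipsoids. A *gauge* is a convex function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is continuous, strictly increasing and unbounded. A positive operator $A$ *covers* $Q\subset H$ if
$$\langle p-x_0,h\rangle^2\le\langle Ah,h\rangle\qquad(p\in Q,\ h\in H).$$
Put $\Psi(A)=\sum_l\psi(\lambda_l(A))$ and
$$\sigma(Q)=\inf\{\Psi(A):A\text{ is positive, compact and covers }Q\},$$
where $\inf\emptyset=\infty$. The function $\sigma$ is monotone under inclusion. If $A$ covers $\{p\}$, then $\lambda_1(A)\ge\|p-x_0\|^2$, and a rank-one operator attains equality. Hence
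$$\sigma(\{p\})=\psi(\|p-x_0\|^2).\tag{3.4}$$
In particular, sets with $\sigma(Q)<\infty$ are bounded.

**Lemma 3.2.** *For every positive sequence $w_n\to0$ there is a gauge such that $\sigma(K)<\infty$ for every bounded set $K$ with $d_n(K)=O(w_n)$.*

*Proof.* Choose $n_1<n_2<\cdots$ with $w_{n_l}\le4^{-l}$. Put $m_l=1+n_1+\dots+n_l$ and
$$\psi(t)=\sum_{l=1}^\infty\frac{(t-2^{-l})^+}{2^lm_l}.$$
This is a gauge, and $m_l\psi(2^{-l})\le4^{-l}$.

Let $K$ be as in the statement. Take sums of nearly optimal subspaces and adjoin $x_0$. This gives a constant $M$ and subspaces $\{0\}=V_0\subset V_1\subset\cdots$ with $\dim V_l\le m_l$ for $l\ge1$ and
$$\operatorname{dist}(p-x_0,V_l)\le M4^{-l}\qquad(p\in K,\ l\ge0).$$
Let $\Pi_l$ be the orthogonal projection onto $V_l\ominus V_{l-1}$. For $p\in K$ we have $p-x_0=\sum_l\Pi_l(p-x_0)$ and $\|\Pi_l(p-x_0)\|\le4M4^{-l}$. Thus
$$\langle p-x_0,h\rangle^2\le16M^2\Big(\sum_l4^{-l}\|\Pi_lh\|\Big)^2\le16M^2\sum_l4^{-l}\|\Pi_lh\|^2.$$
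So the compact operator $A=16M^2\sum_l4^{-l}\Pi_l$ covers $K$. Also
$$\Psi(A)\le\sum_lm_l\psi(16M^24^{-l})<\infty,$$
because $16M^24^{-l}\le2^{-l}$ for large $l$. $\square$

Let
$$E=\{(z,s)\in C\times\mathbb R:\|z-x_0\|^2\le s\}.$$
Let $\mathcal D$ be a finite family of closed convex subsets of $H\times\mathbb R$ with $E\in\mathcal D$. A pair $(Q,s)$ is *$\mathcal D$-admissible* if $Q$ is finite, $Q\times\{s\}\subset E$, and $Q\times\{s\}$ meets every member of $\mathcal D$. It is *$\mathcal D$-optimal* if it minimizes the cost $\sigma(Q)+s$ among admissible pairs.

**Lemma 3.3.** *Let $K\subset C$ satisfy $\sigma(K)<\infty$. Consider families as above all of whose members meet $K\times\{R_K\}$.*

(i) *Each such family has an optimal pair, and its cost is at most $\sigma(K)+R_K$.*

(ii) *If $\mathcal D_1\subset\mathcal D_2\subset\cdots$ and $(Q_n,s_n)$ is $\mathcal D_n$-optimal, then $\bigcup_nQ_n$ is relatively compact.*

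*Proof.* A suitable finite subset of $K$, paired with $R_K$, is admissible. This gives the bound on the cost.

Both remaining assertions follow from one limiting argument. Let $(Q^j,s^j)$ be $\mathcal D^j$-admissible, where the families $\mathcal D^j$ are nondecreasing, and suppose that the costs tend to $\kappa<\infty$. Choose a compact positive $A_j$ that covers $Q^j$ and satisfies $\Psi(A_j)\le\sigma(Q^j)+1/j$. For $D\in\bigcup_j\mathcal D^j$ and large $j$, choose $p_{D,j}\in Q^j$ with $(p_{D,j},s^j)\in D$.

The sequences $\{s^j\}$, $\{\|A_j\|\}$ and $\{p_{D,j}\}_j$ are bounded. The compact self-adjoint operators $A_j$ are supported on one separable subspace. By a diagonal argument, we may assume that
$$s^j\to s,\qquad p_{D,j}\rightharpoonup p_D\ \text{ for each }D,\qquad A_j\to A\ \text{ in the weak operator topology}.$$
Closed convex sets are weakly closed, so $(p_D,s)\in D\cap E$. Passing to the limit in the covering inequality shows that $A$ covers all the points $p_D$.

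The quadratic forms of $A_j$ converge uniformly on the unit sphere of each finite-dimensional subspace. Hence
$$\lambda_l(A)\le\liminf_j\lambda_l(A_j)\qquad(l\in\mathbb N).\tag{3.5}$$
Fatou's lemma gives $\Psi(A)\le\lim_j\Psi(A_j)=\kappa-s$. Thus $A$ is compact by Lemma 2.4. For every fixed $k$, the pair $(\{p_D:D\in\mathcal D^k\},s)$ is therefore $\mathcal D^k$-admissible, with cost at most
$$\Psi(A)+s\le\kappa.\tag{3.6}$$

Applying this to a minimizing sequence for one family proves (i).

For (ii), note that the optimal costs $\kappa_n$ are nondecreasing and have a finite limit $\kappa$. Apply the argument to an arbitrary subsequence of $\{(Q_n,s_n)\}$. By (3.6), $\kappa_n\le\Psi(A)+s\le\kappa$ for every $n$. Consequently
$$\Psi(A)=\kappa-s=\lim_j\Psi(A_j).$$
Fix $l$, and apply Fatou's lemma and (3.5) to the terms with index different from $l$. This gives $\limsup_j\psi(\lambda_l(A_j))\le\psi(\lambda_l(A))$. Hence $\lambda_l(A_j)\to\lambda_l(A)$ for every $l$.

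Let $\varepsilon>0$. Let $h_1,\dots,h_m$ be orthonormal eigenvectors for all the eigenvalues of $A$ that exceed $\varepsilon$, and let $V$ be their span. For every unit vector $h\perp V$, Lemma 2.4 gives
$$\langle A_jh,h\rangle\le\sum_{l\le m+1}\lambda_l(A_j)-\sum_{l\le m}\langle A_jh_l,h_l\rangle.$$
The right side does not depend on $h$ and tends to $\lambda_{m+1}(A)\le\varepsilon$. For large $j$, the covering inequality therefore yields
$$\operatorname{dist}(p-x_0,V)^2\le2\varepsilon\qquad(p\in Q^j).$$
The sets $Q^j$ are finite and uniformly bounded, so their union is totally bounded.

Thus every subsequence of $\{Q_n\}$ has a further subsequence with relatively compact union. Since each $Q_n$ is finite, (ii) follows. $\square$

The last lemma selects approximate fixed points consistently.

**Lemma 3.4.** *Let $Y_1\subset Y_2\subset\cdots$ be nonempty polytopes in a Hilbert space, and suppose that $Y=\overline{\bigcup_nY_n}$ is compact. Let $f_n:Y\to Y_n$ be continuous and converge uniformly to $f$. There is a rule that chooses $y_n\in Y_n$, using only $Y_1,\dots,Y_n$ and the restrictions of $f_1,\dots,f_n$ to $Y_n$, such that all cluster points of $\{y_n\}$ lie in one connected component of $\operatorname{Fix}(f)$.*

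*Proof.* Put $f_0=f_1$. For $t\in[j-1,j]$ define $f_t=(j-t)f_{j-1}+(t-j+1)f_j$, which takes values in $Y_j$. Let
$$\Lambda=\{(y,t)\in Y\times[0,\infty):f_t(y)=y\}.$$
Cover $Y_j$ by finitely many closed subsets $U$ of diameter at most $1/j$. The nonempty sets $\Lambda\cap(U\times[j-1,j])$ are the *cells of level $j$*. Order the cells of each level once and for all.

Call two cells adjacent if they intersect. Their levels then differ by at most one. Let $\Gamma[j,n]$ be the resulting graph on the cells of levels $j,\dots,n$. By Lemma 2.3 on $Y_n\times[0,n]$, the graph $\Gamma[1,n]$ contains a path from level $1$ to level $n$.

Let $U_1^n$ be the first cell of level $1$ that is joined to level $n$ in $\Gamma[1,n]$. For $j<n$, let $U_{j+1}^n$ be the first cell of level $j+1$ that is joined both to $U_j^n$ in $\Gamma[j,n]$ and to level $n$ in $\Gamma[j+1,n]$. Such a cell exists: take a path in $\Gamma[j,n]$ from $U_j^n$ to level $n$, and consider the cell following its last visit to level $j$. Let $y_n$ be the $Y$-coordinate of a point of $U_n^n$.

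For two fixed cells, being joined in $\Gamma[j,n]$ persists as $n$ increases. For a fixed cell, failing to be joined to level $n$ in $\Gamma[j,n]$ also persists. Both properties are therefore eventually constant. Each level is finite, so induction on $j$ shows that $U_j^n$ is eventually independent of $n$.

Fix $j$. For all large $n,n'$, the cells $U_n^n$ and $U_{n'}^{n'}$ are thus joined through cells of level at least $j$. Hence $y_n$ and $y_{n'}$ are joined by a finite chain, with steps at most $1/j$, in the set
$$\Lambda_j=\{y:(y,t)\in\Lambda\text{ for some }t\ge j-1\}.$$
By compactness and uniform convergence, $\operatorname{Fix}(f)\neq\emptyset$ and $\sup_{y\in\Lambda_j}\operatorname{dist}(y,\operatorname{Fix}(f))\to0$. So any two cluster points of $\{y_n\}$ belong to $\operatorname{Fix}(f)$ and can be joined in it by an $\varepsilon$-chain, for every $\varepsilon>0$. In a compact metric space, such points lie in the same component. $\square$

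## 4. Strong convergence theorems

Fix a gauge $\psi$. By Lemma 3.2, it can be chosen so that $\sigma(K)<\infty$ for all bounded sets with a prescribed rate of decay of the widths. Neither scheme below uses $K$ or a bound for it.

**Theorem 4.1.** *Let $F$ satisfy* (A1)–(A4), *and let $B$ and all $T_i$ be continuous. Assume that there is a reference set $K$ with $\sigma(K)<\infty$. Let $\delta_n>0$ with $\delta_n\to0$. Starting from $\mathcal D_1=\{E\}$, generate*
$$\begin{cases}
(Q_n,s_n)\ \text{ a }\mathcal D_n\text{-optimal pair},\\
\xi_n=(x_n,r_n)\in\operatorname{co}Q_n\times[0,1]\ \text{ such that}\\
\qquad\langle G_n(\xi_n,s_n),\zeta-\xi_n\rangle>-\delta_n\quad\text{for all }\zeta\in Q_n\times\{0,1\},\\
\mathcal D_{n+1}=\mathcal D_n\cup\{D_n(\xi_n,s_n)\}.
\end{cases}\tag{4.1}$$
*Then the scheme is well defined and the following hold.*

(i) *The sequence $\{x_n\}$ is relatively compact, and all its cluster points lie in $\Omega$. In particular, $\Omega\ne\emptyset$ and $\operatorname{dist}(x_n,\Omega)\to0$.*

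(ii) *If $\Omega$ has a unique point $z_0$ nearest to $x_0$, and $\{z_0\}$ is a reference set, then $x_n\to z_0$.*

*Proof.* The argument has four steps.

**Step 1.** *The scheme is well defined.*

By Lemma 3.1(i), every member of $\mathcal D_n$ meets $K\times\{R_K\}$. So an optimal pair exists by Lemma 3.3(i). On the polytope $Y=\operatorname{co}Q_n\times[0,1]$, the continuous mapping $\xi\mapsto P_Y(\xi-G_n(\xi,s_n))$ has a fixed point by Brouwer's theorem. That point satisfies $\langle G_n(\xi,s_n),\zeta-\xi\rangle\ge0$ for all $\zeta\in Y$, and it can serve as $\xi_n$.

**Step 2.** *The iterates lie in a compact set.*

By Lemma 3.3(ii) and Mazur's theorem,
$$Z=\overline{\operatorname{co}}\bigcup_nQ_n$$
is a compact subset of $C$. It contains every $x_n$. Moreover, $0\le s_n\le\sigma(K)+R_K$.

**Step 3.** *Every cluster point $q$ of $\{x_n\}$ belongs to $\Omega$.*

The nonempty closed subsets of $Z$ form a compact space in the Hausdorff metric. So we can choose $n_1<n_2<\cdots$ such that
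$$\xi_{n_j}\to\xi=(q,r),\qquad s_{n_j}\to s,\qquad Q_{n_j}\to Q.$$
The set $D_{n_j}(\xi_{n_j},s_{n_j})$ belongs to $\mathcal D_{n_{j+1}}$. Hence some $z_j\in Q_{n_{j+1}}$ satisfies
$$\langle g_{n_j},z_j-u(\xi_{n_j})\rangle+e_{n_j}\le\tfrac14|s_{n_{j+1}}-s_{n_j}|,$$
where $g_{n_j}$ and $e_{n_j}$ are evaluated at $(\xi_{n_j},s_{n_j})$. Let $z\in Q$ be a cluster point of $\{z_j\}$. Lemmas 2.2 and 3.1(ii) give
$$\langle g(\xi,s),z-u(\xi)\rangle+e(\xi,s)\le0.$$

There are also points $p_j\in Q_{n_j}$ with $p_j\to z$. The inequality in (4.1) is affine in $\zeta$, so it holds on all of $\operatorname{co}Q_n\times[0,1]$. Take first $\zeta=(p_j,r_{n_j})$ and then $\zeta=(x_{n_j},t)$. In the limit,
$$\langle g(\xi,s),z-q\rangle\ge0,\qquad\varphi(\xi)(t-r)\ge0\quad(0\le t\le1).$$
Lemma 3.1(iii) shows that $q\in\Omega$. This proves (i).

**Step 4.** *Assertion* (ii) *holds.*

Apply Lemmas 3.1(i) and 3.3(i) to the reference set $\{z_0\}$. By (3.4), every $p\in Q_n$ satisfies
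$$\psi(\|p-x_0\|^2)+\|p-x_0\|^2\le\sigma(Q_n)+s_n\le\psi(\|z_0-x_0\|^2)+\|z_0-x_0\|^2.$$
Thus $Z$ lies in the closed ball with centre $x_0$ and radius $\|z_0-x_0\|$. This ball meets $\Omega$ only at $z_0$. So $z_0$ is the only cluster point of the relatively compact sequence $\{x_n\}$. $\square$

The acceptable points $\xi_n$ form a nonempty relatively open subset of a polytope. One of them is found after finitely many tests along any dense sequence. Each step thus needs only finitely many evaluations of $B$, the resolvents and the $T_i$. Finding an optimal pair involves only $C$ and the stored half-spaces.

Using finitely many half-spaces per step, we can keep all cluster points in one component of $\Omega$.

**Theorem 4.2.** *Let $F$, $B$, $\{T_i\}$ and $K$ be as in Theorem 4.1. Starting from $\mathcal D_1=\{E\}$, generate*
$$\begin{cases}
(Q_n,s_n)\ \text{ a }\mathcal D_n\text{-optimal pair},\qquad\bar s_n=\max_{k\le n}s_k,\\
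Y_n=\operatorname{co}(Q_1\cup\dots\cup Q_n)\times[0,1],\\
X_n\subset Y_n\ \text{ finite, with }\operatorname{dist}(y,X_n)<1/n\text{ for all }y\in Y_n,\\
\mathcal D_{n+1}=\mathcal D_n\cup\{D_n(\xi,\bar s_n):\xi\in X_n\},\\
f_n(y)=\sum_{\xi\in X_n}\omega_{n,\xi}(y)\,P_{Y_n}(\xi-G_n(\xi,\bar s_n)).
\end{cases}\tag{4.2}$$
*Here the weights $\omega_{n,\xi}(y)$ are proportional to $(1/n-\|\xi-P_{Y_n}y\|)^+$ and have sum one. Choose $(x_n,r_n)\in Y_n$ by the rule of Lemma 3.4. Then the following hold.*

(i) *There is a nonempty compact connected set $\Omega_0\subset\Omega$ with $\operatorname{dist}(x_n,\Omega_0)\to0$.*

(ii) *If $\Omega$ is totally disconnected, for instance countable, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

(iii) *If $z_0$ is as in Theorem 4.1*(ii), *then $x_n\to z_0$.*

*Proof.* **Step 1.** *The mappings $f_n$ converge uniformly.*

As before, optimal pairs exist and $Z=\overline{\operatorname{co}}\bigcup_nQ_n$ is compact. Thus $Y=\overline{\bigcup_nY_n}=Z\times[0,1]$ is compact. The sequence $\{\bar s_n\}$ is bounded and nondecreasing, with a limit $\bar s$.

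For every $y\in H\times\mathbb R$,
$$\|P_{Y_n}y-P_Yy\|^2\le\operatorname{dist}(y,Y_n)^2-\operatorname{dist}(y,Y)^2\to0.$$
Since projections are nonexpansive, this convergence is uniform on compact sets. Put $G=(g,\varphi)$ and
$$f(y)=P_Y(y-G(y,\bar s))\qquad(y\in Y).$$
Suppose that $y_n\to y$ in $Y$. Every $\xi$ with $\omega_{n,\xi}(y_n)>0$ lies within $1/n$ of $P_{Y_n}y_n$, which tends to $y$. Lemma 3.1(ii) therefore gives $f_n(y_n)\to f(y)$. As $Y$ is compact, $f_n\to f$ uniformly on $Y$.

**Step 2.** *If $y=(x,r)\in\operatorname{Fix}(f)$, then $x\in\Omega$.*

Choose $\xi_n\in X_n$ with $\xi_n\to y$. By admissibility, some $z_n\in Q_{n+1}$ satisfies
$$\langle g_n(\xi_n,\bar s_n),z_n-u(\xi_n)\rangle+e_n(\xi_n,\bar s_n)\le\tfrac14(\bar s_{n+1}-\bar s_n).$$
The right side tends to zero. So a cluster point $z\in Z$ of $\{z_n\}$ satisfies the first inequality of (3.2) at $(y,\bar s)$.

Since $y=f(y)$, we have $\langle G(y,\bar s),\zeta-y\rangle\ge0$ for all $\zeta\in Y$. The choices $\zeta=(z,r)$ and $\zeta=(x,t)$ give the other hypotheses of Lemma 3.1(iii). Hence $x\in\Omega$.

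**Step 3.** *Conclusion.*

By Lemma 3.4, one component of the compact set $\operatorname{Fix}(f)$ contains all cluster points of $\{(x_n,r_n)\}$. Its image $\Omega_0$ in $H$ is compact and connected, and $\Omega_0\subset\Omega$ by Step 2. This proves (i). In case (ii), $\Omega_0$ is a single point. Step 4 of the proof of Theorem 4.1 applies unchanged and gives (iii). $\square$

We now recover the conclusion of [5, Theorem 4.1] under weaker hypotheses.

**Corollary 4.3.** *Let $F$ satisfy* (A1)–(A4), *and let $B$ be continuous and monotone. Let each $T_i$ be continuous and generalized asymptotically quasi-nonexpansive with constants $k_{i,m}$ and $c_{i,m}$. If $\Omega\ne\emptyset$, then $\Omega$ is closed and convex. For every gauge, both* (4.1) *and* (4.2) *converge strongly to $P_\Omega x_0$.*

*Proof.* The bifunction $F(x,y)+\langle Bx,y-x\rangle$ satisfies (A1)–(A4). Hence $GEP(F,B)$ is closed and convex, and each of its points satisfies (1.3) for all $x$.

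Each $\operatorname{Fix}(T_i)$ is closed. Let $z=tp+(1-t)p'$ with $p,p'\in\operatorname{Fix}(T_i)$ and $0\le t\le1$. Then
$$\|T_i^mz-z\|^2=t\|T_i^mz-p\|^2+(1-t)\|T_i^mz-p'\|^2-t(1-t)\|p-p'\|^2.$$
By (1.1), this tends to zero. Continuity gives $T_iz=z$.

Thus $\Omega$ is closed and convex, and $\{P_\Omega x_0\}$ is a reference set. Its size is finite by (3.4). Apply Theorems 4.1(ii) and 4.2(iii). $\square$

In the setting of [5], the search over a polytope is unnecessary.

**Corollary 4.4.** *Under the assumptions of Corollary 4.3, let $B=0$ and $\Omega\neq\emptyset$. Put $C_1=E$ and*
$$\begin{cases}
(x_n,s_n)\in\operatorname{argmin}\{\|z-x_0\|^2+s:(z,s)\in C_n\},\\
C_{n+1}=C_n\cap D_n((x_n,1),s_n).
\end{cases}$$
*Then $x_n\to P_\Omega x_0$.*

*Proof.* Take $\psi(t)=t$ and $K=\{P_\Omega x_0\}$, and admit only one-point sets $Q$. Lemma 3.3 remains valid, because the weak limits $p_D$ in its proof now coincide. Since $B=0$, we have $\varphi\le0$. So $\xi_n=(x_n,1)$ satisfies the inequality in (4.1). The proof of Theorem 4.1 now applies. $\square$

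**Corollary 4.5.** *Let $B_0:C\to H$ be continuous and monotone. Let $S:C\to C$ be continuous with $\sigma(S(C))<\infty$. Take $F=0$, $T_i=I$ and $B=B_0-B_0\circ S$. Then the conclusions of Theorems 4.1 and 4.2 hold. For $B_0=I$, we have $\Omega=\operatorname{Fix}(S)$.*

*Proof.* By monotonicity, $p=Sx$ satisfies (1.3). So $S(C)$ is a reference set. If $B_0=I$, then $x\in\Omega$ means $x=P_CSx=Sx$. $\square$

The following example satisfies our hypotheses but has no finite-dimensional reference set.

**Example 4.6.** Let $h(t)=\sin(\pi t/2)$ for $|t|\le1$ and $h(t)=\operatorname{sign}t$ otherwise. Define $S:\ell^2\to\ell^2$ by $(Sx)_j=h(jx_j)/j$.

Let $S_i$ be continuous generalized asymptotically quasi-nonexpansive self-mappings of a closed convex set $C'$ in a Hilbert space, with a common fixed point $y^*$. On $C=\ell^2\times C'$, take $F=0$, $B=0$ and
$$T_i(x,y)=\big(x+\omega_i(x,y)(Sx-x),\ S_iy\big),$$
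where the functions $\omega_i:C\to(0,1]$ are continuous and otherwise arbitrary.

Along each orbit, the coordinate $x_j$ moves monotonically towards $\operatorname{sign}(x_j)/j$. Put $K_0=\prod_j\{-1/j,0,1/j\}$. Then $K_0\times\{y^*\}$ is a reference set with the constants of the $S_i$, and its widths are $O(n^{-1/2})$. Also
$$\Omega=K_0\times\bigcap_i\operatorname{Fix}(S_i).$$
If $y^*$ is the only common fixed point of the $S_i$, then $\Omega$ is a Cantor set. Scheme (4.2), with the gauge of Lemma 3.2 for $w_n=n^{-1/2}$, then converges strongly.

Suppose that, for some choice of the constants, a reference set lay in a finite-dimensional subspace. There would be a finitely supported $v\ne0$ in $\ell^2$ orthogonal to the $\ell^2$-components of all its points. Put $\bar x_j=\operatorname{sign}(v_j)/j$ and $x=\bar x-\varepsilon v$. For small $\varepsilon>0$, we have $\langle v,x\rangle>0$ and $T_1^m(x,y^*)\to(\bar x,y^*)$.

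Let $p'$ be the $\ell^2$-component of a reference point for $(x,y^*)$. Letting $m\to\infty$ in (1.2) gives $\|\bar x-p'\|\le\|x-p'\|$. Hence $0=\langle v,p'\rangle\ge\langle v,x\rangle>0$, a contradiction.

## 5. Necessity of a prescribed rate

A bounded reference set does not guarantee a solution. Let $\mathbb B$ be the closed unit ball of $\ell^2$, and let
$$S_0v=(\sqrt{1-\|v\|^2},v_1,v_2,\dots)$$
be Kakutani's fixed point free self-mapping of $\mathbb B$; see [16]. For $C=\mathbb B$, $F=0$, $T_i=I$ and $B=I-S_0$, the ball is a reference set, but $\Omega=\emptyset$.

A compact reference set does guarantee a solution, by Lemma 3.2 and Theorem 4.1. We show that it does not suffice for a single method to approach the solutions.

Take $F=0$ and $T_i=I$. A *deterministic method* chooses, at each time $k$, an output $x_k\in H$ and a point of $C$ at which $B$ is evaluated. Both choices are arbitrary functions of the earlier answers. Any deterministic algorithm with finitely many evaluations per iteration takes this form after repeating outputs or queries.

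**Theorem 5.1.** *There is a closed convex subset $C$ of a separable Hilbert space with the following property. For every deterministic method there is a continuous $B:C\to H$ that has a compact reference set and for which*
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,\Omega)\ge1/2.$$

*Proof.* Let $X$ be the Hilbert sum of countably many copies of $\mathbb R\oplus\ell^2$. Write its elements as $y=(y_l)_l$, with blocks $y_l=(t_l,v_l)$. Put $H=X\oplus\mathbb R$ and $C=X\times[0,1]$. We construct $B(y,\tau)=(B'(y,\tau),\gamma(\tau))$ while the method runs.

**Step 1.** *A field on one block.*

The mapping
$$\nu(v)=\frac{v-S_0P_{\mathbb B}v}{\|v-S_0P_{\mathbb B}v\|}$$
is continuous on $\ell^2$. It satisfies $\|\nu(v)\|=1$ and $\langle\nu(v),v\rangle\ge-1$. For $\delta=2^{-l}$, define
$$N_l(t,v)=(-\delta,\nu(v/\delta)),\qquad b_l(t,v)=\min\{1,(1-t)^+\}\,N_l(t,v).$$
Then $\|b_l\|\le2$, and $b_l(t,v)=0$ exactly when $t\ge1$. For $t\le1$ we have $\langle N_l(t,v),(t,v)\rangle\ge-2\delta$. Therefore
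$$\langle b_l(y_l),(2,0)-y_l\rangle\le0\qquad\text{for all }y_l.\tag{5.1}$$
If $t_l<1$, then the point $p=(0,-3\delta\nu(v_l/\delta))$, which has norm $3\cdot2^{-l}$, satisfies
$$\langle b_l(y_l),p-y_l\rangle<0.\tag{5.2}$$

**Step 2.** *The last coordinate.*

Let $I_0=[0,1]$, and let $\tau_k$ be the last coordinate of the $k$th query. Choose a nondegenerate closed interval $I_k\subset\operatorname{int}I_{k-1}$ that omits $\tau_k$ and has length at most $2^{-k}$. These intervals shrink to a point $\tau^*$.

Let $\gamma$ equal $-2^{-k}$ at the left endpoint of $I_k$ and $2^{-k}$ at its right endpoint. Interpolate affinely between successive endpoints, and put $\gamma(\tau^*)=0$. Then $\gamma$ is continuous, $\gamma(\tau_k)$ is determined at time $k$, and $\gamma(\tau)(\tau-\tau^*)>0$ for $\tau\ne\tau^*$. Consequently,
$$\Omega=\{(y,\tau^*):B'(y,\tau^*)=0\}.\tag{5.3}$$

**Step 3.** *The stages.*

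Divide time into stages $l=1,2,\dots$. Let $\hat I_l$ be the last interval chosen before stage $l$ begins, and put $\chi_l(\tau)=2^{-l}\operatorname{dist}(\tau,\mathbb R\setminus\hat I_l)$. During stage $l$, answer queries using the blocks
$$B'_j(y,\tau)=\begin{cases}\tilde b_j(y,\tau)+\chi_{j+1}(\tau)y_j,&j<l,\\ \chi_l(\tau)b_l(y_l),&j=l,\\ 0,&j>l.\end{cases}\tag{5.4}$$
End the stage after the first time at which the output has $t_l>1/2$.

When stage $l$ ends, define $\tilde b_l$ as follows. Consider the finitely many distinct queries of this stage at which the $l$th block of the answer was nonzero. They lie in the open set $X\times(\operatorname{int}\hat I_l\setminus\hat I_{l+1})$. Surround them by pairwise disjoint balls in this set, each containing no other query made so far.

Let $b$ be the $l$th block of the answer at the centre of one such ball. By (5.2), after shrinking the ball, there is one point $p$ of norm $3\cdot2^{-l}$ such that $\langle b,p-y_l\rangle<0$ throughout the ball. On the ball, let $\tilde b_l$ be $b$ times a continuous function with values in $[0,1]$ that equals $1$ at the centre and $0$ on the boundary. Put $\tilde b_l=0$ outside the balls.

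Then $\tilde b_l$ is continuous and $\|\tilde b_l\|\le2^{1-l}$. Let $K_l\subset X$ be the finite set of these points $p$, placed in block $l$.

Every query made up to the end of stage $l$ has $\tau\notin\hat I_{l+1}$. Every query made before stage $l$ has $\tau\notin\hat I_l$. Hence passing to the next stage changes none of the earlier answers.

**Step 4.** *The resulting problem.*

If some stage $l$ never ends, define $B'$ by (5.4). Otherwise use the first line of (5.4) for every $j$; the resulting series converges uniformly on bounded sets. In both cases $B$ is continuous and agrees with all the answers.

Let $K'$ consist of $0$, all the sets $K_j$ that were constructed, and, if stage $l$ never ends, the point $(2,0)$ in block $l$. This set is compact, since each $K_j$ is finite and its points have norm $3\cdot2^{-j}$.

We check that $K'\times\{\tau^*\}$ is a reference set. Fix $(y,\tau)\in C$.

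- If $\tilde b_j(y,\tau)\ne0$ for some $j$, then $\tau\in\hat I_j\setminus\hat I_{j+1}$. So $j$ is unique and $\chi_{j'}(\tau)=0$ for all $j'>j$. Choose the point of $K_j$ associated with the ball containing $(y,\tau)$.
- Otherwise, choose $(2,0)$ in block $l$ if stage $l$ never ends, and choose $0$ if all stages end.

By the choice of the balls and by (5.1), every block contributes a nonpositive term to (1.3). So does the last coordinate.

Finally, $\tau^*$ lies in the interior of every $\hat I_j$. If stage $l$ never ends, then (5.3) shows that every solution has $t_l\ge1$, while all sufficiently late outputs have $t_l\le1/2$. If every stage ends, then $B'_j(y,\tau^*)=\chi_{j+1}(\tau^*)y_j$ for all $j$, so $\Omega=\{(0,\tau^*)\}$. The last output of each stage then has distance greater than $1/2$ from $\Omega$. $\square$
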